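# One-Measurement Minimization of a Smooth Mean Risk: Noise Concentration Determines the Minimax Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mean-risk functional of $q$ variables is minimized over a known compact convex set from $N$ single measurements. The random losses are smooth of order $s\ge2$, their Hölder norm has a moment of order $2s+2$, and their mean satisfies a strong-minimum condition. The additive noise is independent of the current loss and the current randomization, and is otherwise arbitrary. If some unit interval contains $N_*$ of the $N$ noise values, a new algorithm attains squared Euclidean error of order $\min\{1,q^2N/N_*^2\}^{(s-1)/s}$. It needs no information about the noise. This order is minimax jointly in $q$, $N$, and $N_*$, with no logarithmic factor. For noise with known moment bounds $\mathrm E|v_n|^\gamma\le\sigma_n^\gamma$, where $0<\gamma\le2$ and $\sigma_n\ge1$, consistent estimation over the class is possible if and only if $\sum\sigma_n^{-2}=\infty$.

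## 1. INTRODUCTION

Many problems of control and estimation lead to the minimization of a function that can only be measured, and only with errors. Often the measured loss $F(x,w)$ is itself random, and one seeks the minimum of its mean $f(x)=\mathrm E F(x,w)$. The Kiefer–Wolfowitz procedure [1] uses finite differences and relies on centered errors. Randomized algorithms [2–5] use a random test perturbation instead. One measurement per step then suffices, and the noise may be biased, dependent, or deterministic. Its size, however, is still restricted by a moment condition.

Vakhitov, Granichin, and Sysoev [6, Theorem 1] lowered this condition to $\mathrm E|v_n|^\rho\le\sigma_n^\rho$ with $\rho\in(1,2]$, for losses with Lipschitz gradients. Their bound on $\mathrm E\|\hat\theta_n-\theta_*\|_\rho^\rho$ has a residual term of order at least $\beta_n+\alpha_n^{\rho-1}\beta_n^{-\rho}\sigma_n^\rho$. Here $\beta_n$ is the perturbation size, and the steps satisfy $\sum\alpha_n=\infty$. For $\sigma_n\ge1$, the theorem therefore requires $\sum\sigma_n^{-\rho/(\rho-1)}=\infty$. For constant $\sigma_n$, its rate exponent is at most $(\rho-1)/(\rho+1)$.

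Sharp rates are known for noise with a second moment. Continuing [3, 7], Akhavan, Chzhen, Pontil, and Tsybakov [8] obtained the order $(q^2/N)^{(s-1)/s}$ for strongly convex functions of smoothness $s$, allowing biased and dependent noise. Zhang et al. [9] and Loginov et al. [10] proved that this order is optimal under Gaussian noise. For infinite variance, the two-point methods of [11, 12] have exponents that deteriorate with the moment order. The median method of [13] avoids this, but assumes a symmetric noise density.

Noise of which only a small fraction $p$ is bounded has been studied in linear regression [14], where the effective sample size $p^2N$ appears. It has also been studied for gradient measurements [15], where the output is a list of candidates.

This paper removes the moment condition on the additive noise from the theorem of [6]. The other assumptions, stated in Section 2, are a strong-minimum condition, smoothness of each loss $F(\cdot,w)$, and independence of the noise from the current loss and perturbation. We modify the algorithm and bound its error through one characteristic of the realized noise: the largest number $N_*$ of its values in a unit interval. The resulting order is that of [8], with $N$ replaced by $N_*^2/N$. The interval and $N_*$ are unknown, and an adversary who sees the past may choose the noise. Under the assumptions of [6] with a fixed projection set (a box if $\rho<2$), the rate exponent becomes $\rho/4$ and the consistency condition becomes $\sum\sigma_n^{-2}=\infty$. Neither can be improved.

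The main obstacle is that a bounded transformation of the measurements shifts the minimizer of a mean risk (Section 5). We choose the transformations online so that their *sum* is almost linear in the loss, whatever the noise does. The tools are exponential weights [16], Blackwell's approachability argument [17], multilevel estimation with a random level [18, 19], and spherical perturbations with a kernel [3, 7, 20]. Lemma 1, which makes Blackwell's argument applicable, uses the half-period cancellation of posicast control [21]. The lower bounds adapt the constructions of [9, 22]; the new contribution is the upper bound.

## 2. FORMULATION OF THE PROBLEM AND ASSUMPTIONS

At instants $n=1,2,\dots$ we choose $x_n\in\mathbb R^q$ and observe
$$y_n=F(x_n,w_n)+v_n .$$
The function $F$ is measurable, and the $w_n$ have a common unknown law $\mathrm P_w$. The problem is to estimate the minimizer $\theta_*$ of $f(x)=\int F(x,w)\,\mathrm P_w(dw)$.

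Fix $\rho\in(1,2]$ and $s\ge2$. Put $V(x)=\|x-\theta_*\|_\rho^\rho$ and $\ell=\lceil s\rceil-1$. The symbol $\|\cdot\|$ denotes the Euclidean norm, or the operator norm of a multilinear form.

The point $\theta_*$ lies in a known compact convex set $\Theta$ of Euclidean diameter $d$. If $\rho<2$, we require $\Theta$ to be a product of intervals. The Euclidean projection $\mathcal P$ onto $\Theta$ then satisfies $V(\mathcal Px)\le V(x)$, an inequality also used in [6].

Let $U=\{x:\operatorname{dist}(x,\Theta)<1\}$. For $H\in C^\ell(U)$ put
$$[H]=\sup_{x\ne x'}\frac{\|D^\ell H(x)-D^\ell H(x')\|}{\|x-x'\|^{s-\ell}},\qquad \|H\|_{(s)}=\max\Big\{[H],\ \max_{0\le i\le\ell}\sup_U\|D^iH\|\Big\}.$$

Let $\Delta_n$ be the random element drawn by the algorithm at instant $n$. Let $\mathcal G_n$ be the $\sigma$-algebra generated by $v_1,\dots,v_n$ and all $w_i,\Delta_i$ with $i<n$. We make three assumptions.

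**(A.1)** For some $\mu,M>0$ and all $x\in\Theta$,
$$\langle\nabla V(x),\nabla f(x)\rangle\ge\mu V(x),\qquad \|\nabla f(x)\|_\rho\le M\|x-\theta_*\|_\rho .$$

**(A.2)** $\|F(\cdot,w)\|_{(s)}\le B(w)$, where $B\ge1$ and $\mathrm E B(w)^{2s+2}\le L^{2s+2}$.

**(A.3)** For every $n$, the variable $w_n$, the element $\Delta_n$, and $\mathcal G_n$ are mutually independent.

Convexity of $f$ is not assumed. The conditions of [6] imply (A.1) and (A.2) with $s=2$ and bounded $B$. Indeed, gradients there are $M$-Lipschitz in $l_{\rho/(\rho-1)}$. Since Hessians of mollified functions are symmetric, the gradients are also $M$-Lipschitz in $l_\rho$ and $l_2$. Condition (A.3) is the independence condition in the form used in the proof in [6].

The algorithm accepts nonrandom scales $\tau_n\ge1$. If nothing is known about the noise, one takes $\tau_n\equiv1$. For a run of length $N$, put
$$\omega_n=\tau_n^{-2},\qquad W=\sum_{n\le N}\omega_n,\qquad N_*=\max_{\mathcal J}\sum_{n\le N}\omega_n\mathbf 1\{v_n/\tau_n\in\mathcal J\},$$
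where $\mathcal J$ runs over closed intervals of length one. For $\tau_n\equiv1$ we have $W=N$, and $N_*$ is the number described in the Introduction. Accuracy will be expressed through the function
$$\varepsilon(t)=q^{\frac1\rho-\frac12}\min\{1,\,q^2/t\}^{\frac{s-1}{2s}},\qquad t>0 .$$

## 3. TEST PERTURBATION, FILTERS, AND THE ALGORITHM

Choose $\hat\theta_0\in\Theta$ and a step $\alpha>0$ with
$$4\alpha^{\rho-1}M^\rho\le\mu. \tag{1}$$
Put $\lambda=e^{-\alpha\mu/4}$ and $m=\lfloor2s\rfloor-1$, so that $2s-2<m\le2s-1$ and $m\ge\ell$.

*Test perturbation.* The element $\Delta_n=(\zeta_n,r_n,\kappa_n)$ has independent components. The vector $\zeta_n$ is uniform on the unit sphere, $r_n$ is uniform on $(-1,1)$, and $\mathrm P\{\kappa_n=k\}=2^{-k-1}$ for $k=0,1,\dots$ Fix a polynomial $R$ with $\mathrm E\,r_nR(r_n)=1$ and $\mathrm E\,r_n^iR(r_n)=0$ for $2\le i\le\ell$. For $s=2$ one may take $R(r)=3r$.

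*Windows.* The algorithm keeps a histogram of the measurements. Let $c_n=\lfloor y_n/\tau_n\rfloor$, and for $c\in\mathbb Z$ put
$$T_n(c)=\sum_{i\le n}\omega_i\mathbf 1\{c_i=c\},\qquad \Phi_n=1+W+\sum_c\big(2^{T_n(c)}-1\big),\qquad p_n(c)=\frac{2^{T_{n-1}(c)}-1}{\Phi_{n-1}} .$$
With $K(t)=(1+t^2)^{-1}$, define
$$K_{n,k}(y)=\omega_n\sum_cp_n(c)\,K\big(2^{-k}(y/\tau_n-c)\big),\qquad a_n=K_{n,0}(y_n).$$
Since $\sum_cp_n(c)\le1$, we have $0\le K_{n,0}\le K_{n,k}\le\omega_n$.

*Shift operators.* Let $P$ be a real polynomial with $P(0)=1$. It is a product of linear factors $1-bz$ and quadratic factors $1-2bz\cos\varphi+b^2z^2$. Here $b\neq0$ is real and $0<\varphi\le\pi/2$; we take $b>0$ when $\varphi=\pi/2$. To these two kinds of factors assign, respectively, the operators
$$u\mapsto\int_0^\infty u(\cdot+bt)e^{-t}dt,\qquad u\mapsto\int_0^{\pi/\sin\varphi}u(\cdot+bt)\,e^{-t\cos\varphi}\,\frac{\sin(t\sin\varphi)}{\sin\varphi}\,dt. \tag{2}$$
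Let $\mathcal I_P$ be the composition of the operators assigned to all factors. For $P=1$ it is the identity.

*Stages.* Time is divided into stages $j=1,2,\dots$ Stage $j$ uses
$$\beta=\beta_j=\lambda^{j/s},\qquad k_*=\lfloor\log_4(1/\beta)\rfloor,\qquad b_k=4^k\beta\le1\quad(0\le k\le k_*).$$
It keeps registers $S_k=(S_{k,1},\dots,S_{k,m})$ for $0\le k\le k_*$, which are set to zero when the stage starts.

At instant $n$, the registers determine filters $\psi_{n,k}:\mathbb R\to\mathbb R$. If $S_{k,1}\ge0$, then $\psi_{n,k}\equiv0$. Otherwise
$$\psi_{n,k}(0)=0,\qquad\psi_{n,k}'=\mathcal I_PK_{n,k},\qquad P(z)=\sum_{l=1}^m\frac{S_{k,l}}{S_{k,1}}z^{l-1}.$$
We also put $\psi_{n,k}\equiv0$ for $k=-1$ and for $k>k_*$.

Let $k_n=\min\{\kappa_n,k_*\}$. Within the stage, $k_n$ takes the value $k\le k_*$ with probability $\pi_k\ge2^{-k-1}$. One measurement is made, and the following quantities are computed:
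$$\begin{cases}
x_n=\hat\theta_{j-1}+b_{k_n}r_n\zeta_n,\qquad y_n=F(x_n,w_n)+v_n,\\[3pt]
g_n=\dfrac{qR(r_n)}{\pi_{k_n}b_{k_n}}\big(\psi_{n,k_n}(y_n)-\psi_{n,k_n-1}(y_n)\big)\zeta_n,\\[9pt]
S_k\leftarrow S_k+\big(\psi'_{n,k}(y_n)-a_n,\ \psi''_{n,k}(y_n),\dots,\psi^{(m)}_{n,k}(y_n)\big),\qquad 0\le k\le k_* .
\end{cases}\tag{3}$$
Write $\sum'$ for a sum over the instants of the current stage. The stage ends as soon as its *mass* $A=\sum'a_n$ reaches $q\sqrt W\beta^{-s}$. Then
$$\hat\theta_j=\mathcal P\Big(\hat\theta_{j-1}-\frac\alpha A\sum\nolimits'g_n\Big). \tag{4}$$
After $N$ measurements, the output $\hat\theta$ is the last estimate computed.

The windows find the places where the noise concentrates. The registers force the accumulated filters of all levels to have nearly the same slope and small higher derivatives. Wide filters are more nearly linear, but noisier. Their successive differences are very smooth, however, so these differences can be measured with larger perturbations.

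## 4. CONVERGENCE AND ACCURACY

**Theorem 1.** *Let* (A.1)–(A.3) *and* (1) *hold. For every $N$ and all scales $\tau_n\ge1$, there is a random variable $\xi\ge0$ with $\mathrm P\{\xi>t\}\le2e^{-t^2/2}$ such that the output of algorithm* (3), (4) *satisfies*
$$\|\hat\theta-\theta_*\|_\rho\le C(1+\xi)\,\varepsilon(N_*^2/W)\quad\text{with probability one.}$$
*The constant $C$ depends only on $s,\alpha,\mu,L,d$, and grows at most polynomially in $L$ and $d$.*

For an infinite sequence of measurements, put $W_n=\sum_{i\le n}\omega_i$. Divide time into segments, the $i$th of which ends at the first $n$ with $W_n\ge2^i$. Run the algorithm afresh on each segment. Let $\hat\theta(n)$ be the output of the last segment completed by instant $n$, or $\hat\theta_0$ if there is none.

**Theorem 2.** *Let* (A.1)–(A.3) *and* (1) *hold, and let $W_n\to\infty$. Suppose that $\mathrm E|v_n|^\gamma\le(\sigma\tau_n)^\gamma$ for all $n$, with some $\gamma>0$ and $\sigma\ge1$ unknown to the algorithm. Then*
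$$\mathrm E\sup_{t\ge n}\|\hat\theta(t)-\theta_*\|_\rho^\gamma\le C_\gamma\,\varepsilon(W_n/\sigma^2)^\gamma ,$$
*where $C_\gamma$ depends only on $\gamma,s,\alpha,\mu,L,d$. In particular, $\hat\theta(n)\to\theta_*$ with probability one.*

Let $\mathcal K$ be the class of problems satisfying (A.1) and (A.2) with $\Theta=[-q^{-1/2},q^{-1/2}]^q$, $\mu=1/2$, $M=2$, and $L^{2s+2}=\mathrm E(3+|\mathcal N(0,1)|)^{2s+2}$. The constants $d,\mu,M,L$ of this class do not depend on $q$.

**Theorem 3.** *Let $s=2$ or $\rho=2$. There is $c_s>0$, depending only on $s$, such that the following holds for every adaptive randomized algorithm.*

(1) *For all integers $1\le N_0\le N$, there exist a problem in $\mathcal K$ and a deterministic noise sequence with at least $N_0$ of its $N$ terms in $[-\frac12,\frac12]$ for which*
$$\mathrm EV(\hat\theta)\ge c_s\,\varepsilon(N_0^2/N)^\rho .$$

(2) *Let the $v_n$ be independent $\mathcal N(0,\sigma^2\tau_n^2)$. For every $N$, some problem in $\mathcal K$ has $\mathrm EV(\hat\theta)\ge c_s\,\varepsilon(W_N/\sigma^2)^\rho$. If $\sum\tau_n^{-2}<\infty$, then for some problem in $\mathcal K$ the estimates do not converge to $\theta_*$ in probability.*

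The proofs are in the Appendix.

**Remarks.** (1) Let $s=2$ or $\rho=2$, and let $\tau_n\equiv1$. By Theorems 1 and 3, the minimax value of $\mathrm EV(\hat\theta)$ over $\mathcal K$ and all noises with $N_*\ge N_0$ is of order $\varepsilon(N_0^2/N)^\rho$. This holds for all $q,N,N_0$, and one algorithm attains it for every $N_0$. For fixed $q$, this risk tends to zero exactly when $N_0/\sqrt N\to\infty$.

(2) In the setting of [6], take $s=2$, $\gamma=\rho$, and $\tau_n=\max\{1,\sigma_n\}$. Theorem 2 gives
$$\mathrm E\sup_{t\ge n}V(\hat\theta(t))\le Cq\Big(\sum_{i\le n}\tau_i^{-2}\Big)^{-\rho/4}.$$
This yields convergence in the mean, almost sure convergence, and a probability bound uniform in time. The exponent $\rho/4$ exceeds $(\rho-1)/(\rho+1)$ for every $\rho\in(1,2]$. Gaussian noise satisfies the moment condition for all $\gamma\le2$. Hence, by Theorem 3, this rate and the condition $\sum\tau_n^{-2}=\infty$ are both sharp.

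(3) Suppose only that the laws of the $v_n$ form a tight family, and take $\tau_n\equiv1$. By Markov's inequality, with probability as close to one as desired, half of the noise values lie in an interval independent of $N$. Thus $N/N_*$ is bounded in probability. The error then has the Gaussian order $N^{-(s-1)/(2s)}$ in probability.

(4) Expanding projection sets are also allowed in [6]. If no set $\Theta$ is known, but $F$ and $f$ satisfy the conditions of [6] on $\mathbb R^q$, run the $i$th segment on the cube $[-i,i]^q$. For large $i$ this cube contains $\theta_*$, with $L=O(i^2)$ and $d=O(i)$. Since $C$ is polynomial in $L$ and $d$, the proof of Theorem 2 gives the same bound for large $n$, multiplied by a power of $\ln W_n$. Consistency is unaffected.

## 5. AN EXAMPLE

Let $q=1$, $s=\rho=2$, $\Theta=[-1,1]$, and
$$F(x,w)=x^2/2+w(1+x),$$
where $w=\pm1$ with equal probabilities. Then $f(x)=x^2/2$ and $\theta_*=0$.

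First let the noise be an unknown constant $v$. Suppose that the measurements pass through a fixed bounded, nondecreasing, nonconstant function $\psi\in C^1$, as in smooth clipping. Then
$$\frac{d}{dx}\,\mathrm E\psi(F(x,w)+v)\Big|_{x=0}=\frac{\psi'(v+1)-\psi'(v-1)}2 .$$
If this vanished for all $v$, then $\psi'$ would be periodic and $\psi$ unbounded. So for some $v$, the point $\theta_*$ is not even stationary for the transformed functional. Without a transformation, the bound of [6] grows with $|v|$. Theorem 1 gives $\mathrm E\hat\theta^2\le CN^{-1/2}$ uniformly in $v$.

Now let an adversary who sees the past choose the noise. The only restriction is that at least $N^{3/4}$ values fall in some unit interval. The fraction of unrestricted values may thus tend to one. The same algorithm, with the same parameters, gives $\mathrm E\hat\theta^2\le CN^{-1/4}$. By Theorem 3, this is the best order over $\mathcal K$.

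## 6. CONCLUSIONS

Under (A.1)–(A.3), the attainable accuracy depends on the concentration of the additive noise, and no moments of the noise are needed. One measurement per step suffices, and adapting to the location and concentration of the noise costs only a constant factor.

The results concern algorithm (3), (4), which updates its estimate once per stage, and not the linear recursion of [6]. The step is chosen from $\mu$ and $M$, and the dependence of the constants on $\mu,M,L$ has not been optimized. As in [6], smoothness is required of each loss and not only of the mean.

## APPENDIX

Below, $C$ denotes constants of the kind described in Theorem 1. In Lemma 1, $D=d/dy$.

**Lemma 1.** *Let $P(0)=1$ and $\deg P<m$. Then $\mathcal I_Pu(y)=\int u(y+t)\,\nu_P(dt)$, where $\nu_P$ is a nonnegative measure of mass at most $2^{m/2}$. If $u\ge0$ is smooth, and $u$ and each of its derivatives are bounded, then*
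$$P(D)\,\mathcal I_Pu\ge u\quad\text{everywhere.}$$

**Proof.** Let $\mathcal I$ be one of the operators (2). Its kernel is nonnegative. For a linear factor, integration by parts gives $(1-bD)\mathcal Iu=u$, and the mass is one.

For a quadratic factor, let $G(t)=e^{-t\cos\varphi}\sin(t\sin\varphi)/\sin\varphi$ and $t_0=\pi/\sin\varphi$. Then
$$G''+2G'\cos\varphi+G=0,\qquad G(0)=G(t_0)=0,\qquad G'(0)=1,\qquad G'(t_0)=-e^{-\pi\cot\varphi}.$$
Integrating by parts twice, we obtain
$$(1-2b\cos\varphi\,D+b^2D^2)\,\mathcal Iu(y)=u(y)+e^{-\pi\cot\varphi}u(y+bt_0)\ge u(y).$$
Taking $u\equiv1$ shows that the mass is at most two. All these operators commute with one another and with $D$. Composing them proves the lemma. ∎

**Lemma 2.** *For $1\le l\le m+1$ and all $y,t$, the filter $\psi=\psi_{n,k}$ satisfies*
$$|\psi|\le C2^k/\tau_n,\qquad0\le\psi'\le C\omega_n,\qquad|\psi^{(l)}|\le C2^{-k(l-1)}\psi',\qquad\psi'(y+t)\le(1+|t|)^2\psi'(y).\tag{5}$$
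*Moreover, $\|S_k\|\le C\sqrt W$ at all times. These constants depend only on $s$.*

**Proof.** We have $|K^{(i)}|\le C_iK$ and $K(y+t)\le(1+|t|)^2K(y)$. Since $\tau_n\ge1$, it follows that
$$|K_{n,k}^{(i)}|\le C_i2^{-ki}K_{n,k},\qquad K_{n,k}(y+t)\le(1+|t|)^2K_{n,k}(y).$$
Also $K_{n,k}\le\omega_n$ and $\int K_{n,k}\le\pi2^k/\tau_n$. By Lemma 1, $\psi'$ is a nonnegative mixture of shifts of $K_{n,k}$ with bounded total mass. This gives (5).

Let $u_n$ be the vector added to $S_k$ in (3). If $S_{k,1}\ge0$, then $\langle S_k,u_n\rangle=-S_{k,1}a_n\le0$. If $S_{k,1}<0$, then
$$\langle S_k,u_n\rangle=S_{k,1}\big(P(D)\psi'(y_n)-a_n\big)\le0,$$
because $P(D)\psi'(y_n)\ge K_{n,k}(y_n)\ge a_n$ by Lemma 1. Hence $\|S_k+u_n\|^2\le\|S_k\|^2+C\omega_n^2$. Summing over the stage and using $\omega_n\le1$ completes the proof. ∎

*Definition of $\xi$.* The current stage, the current estimate, and the filters used at instant $n$ are $\mathcal G_n$-measurable. With $\beta$ the current radius, consider the $\mathcal G_{n+1}$-measurable vector
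$$X_n=\Big(\beta g_n/q,\ \ \big(2^{-k}\psi^{(l)}_{n,k}(y_n)\big)_{k\ge0,\,1\le l\le m},\ \ \big(\omega_n\mathbf 1\{c_n=c\}\big)_{c\in\mathbb Z}\Big)$$
in the Hilbert space of square-summable sequences. By (5) and the inequality $\pi_kb_k\ge2^{k-1}\beta$, we have $\|X_n\|\le C_0/\tau_n$ with $C_0=C_0(s)$. Put
$$\xi=\frac1{2C_0\sqrt W}\max_{n\le N}\Big\|\sum_{i\le n}\big(X_i-\mathrm E\{X_i\mid\mathcal G_i\}\big)\Big\| .$$

We use Pinelis's inequality [23, Theorem 3.5]. It states that if the increments of a Hilbert-space martingale starting at zero are bounded in norm by constants $\delta_n$, then its maximal norm exceeds $t(\sum\delta_n^2)^{1/2}$ with probability at most $2e^{-t^2/2}$. Thus $\xi$ has the required tail. For every interval of time $I$, including a random one,
$$\Big\|\sum_{n\in I}\big(X_n-\mathrm E\{X_n\mid\mathcal G_n\}\big)\Big\|\le4C_0\,\xi\sqrt W.\tag{6}$$
The rest of the proof of Theorem 1 is carried out for a fixed trajectory.

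**Lemma 3.** $N_*\le C\big(\sum_{n\le N}a_n+(1+\xi)\sqrt W\big)$.

**Proof.** Since $2^{\omega_n}-1\le\omega_n$,
$$\Phi_n-\Phi_{n-1}\le\omega_n2^{T_{n-1}(c_n)}=\omega_n\big(p_n(c_n)\Phi_{n-1}+1\big).$$
Also $a_n\ge\omega_np_n(c_n)/2$ and $\Phi_{n-1}\ge\Phi_0=1+W$. Therefore $\ln(\Phi_n/\Phi_{n-1})\le2a_n+\omega_n/(1+W)$. Sum over $n$ and use $\Phi_N\ge2^{T_N(c)}$. For every $c$,
$$T_N(c)\ln2\le2\sum a_n+\frac W{1+W}+\ln(1+W)\le2\sum a_n+2\sqrt W.\tag{7}$$

Let $\bar p_n(c)=\mathrm P\{c_n=c\mid\mathcal G_n\}$, and let $\mathcal J$ attain the maximum defining $N_*$. The integer parts of points within distance $2L$ of $\mathcal J$ form a set $\mathcal C$ of at most $4L+3$ integers. By (A.2), (A.3), and Markov's inequality, the conditional law of $F(x_n,w_n)$ given $\mathcal G_n$ assigns mass at least $1/2$ to $[-2L,2L]$. Hence $\sum_{c\in\mathcal C}\bar p_n(c)\ge1/2$ whenever $v_n/\tau_n\in\mathcal J$.

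It follows that some $c$ has $\sum_n\omega_n\bar p_n(c)\ge N_*/(8L+6)$. By (6), this sum is at most $T_N(c)+4C_0\xi\sqrt W$. It remains to apply (7). ∎

**Lemma 4.** *For every completed stage $j$, with $\theta=\hat\theta_{j-1}$ and $\beta=\beta_j$,*
$$\Big\|A^{-1}\sum\nolimits'g_n-\nabla f(\theta)\Big\|\le C(1+\xi)\beta^{s-1}.$$

**Proof.** For $0\le k\le k_*$, put
$$h_k(z)=\sum\nolimits'\psi_{n,k}(z+v_n)-Az,\qquad\eta_k=2^{-km}A+2^k(1+\xi)\sqrt W .$$

*Step 1: the accumulated filter is almost linear.* By (A.3), the conditional law $\Lambda$ of $F(x_n,w_n)$ given $\mathcal G_n$ is the same at all instants of the stage. By (A.2), $\int|z|^i\,d\Lambda\le L^i$ for $1\le i\le2s+2$.

For $1\le l\le m$, the final value of $S_{k,l}$ is $\sum'\psi_{n,k}^{(l)}(y_n)-A\mathbf 1\{l=1\}$. Replacing each term of this sum by its conditional expectation turns the expression into $\int h_k^{(l)}d\Lambda$. Hence Lemma 2 and (6) give
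$$\Big|\int h_k^{(l)}\,d\Lambda\Big|\le C2^k(1+\xi)\sqrt W,\qquad1\le l\le m.\tag{8}$$

By (5), the nonnegative function $u=h_k'+A$ satisfies
$$u(z)(1+|z'|)^{-2}\le(1+|z|)^2u(z').$$
Integrate over $z'$ with respect to $\Lambda$. Jensen's inequality gives $\int(1+|z'|)^{-2}d\Lambda\ge(1+L)^{-2}$. Together with (8), this yields
$$u(z)\le C(1+|z|)^2\big(A+2^k(1+\xi)\sqrt W\big).$$
By (5) again, $|h_k^{(m+1)}(z)|\le C2^{-km}u(z)\le C\eta_k(1+|z|)^2$.

Now apply the identity
$$h_k^{(l)}(z)=\int h_k^{(l)}\,d\Lambda+\int\!\!\int_{z'}^zh_k^{(l+1)}(t)\,dt\,\Lambda(dz')$$
successively for $l=m,\dots,1$. Using (8) and the moments of $\Lambda$ up to order $m+2$, we obtain
$$|h_k^{(l)}(z)|\le C\eta_k(1+|z|)^{m+3-l},\qquad1\le l\le m+1.\tag{9}$$

*Step 2: composition with the loss.* Put $H_k(x)=\int h_k(F(x,w))\,\mathrm P_w(dw)$ and $H_{-1}=0$. By the chain rule, a derivative of $h_k(F(\cdot,w))$ of order between $1$ and $\ell$ is a sum of terms whose number depends only on $s$. Each term is $h_k^{(l)}(F)$ times $l$ derivatives of $F$ of orders between $1$ and $\ell$, where $1\le l\le\ell\le m$.

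On the convex set $U$, each such derivative of $F$ has norm at most $B=B(w)$ and $(s-\ell)$-Hölder constant at most $2B$. By (9), both the supremum and the Lipschitz constant of $h_k^{(l)}(F)$ are at most $C\eta_kB^{m+3-l}$. Hence so is its $(s-\ell)$-Hölder constant. Each term therefore has supremum and Hölder constant at most $C\eta_kB^{m+3}$.

Since $m+3\le2s+2$, we may differentiate under the integral sign, and
$$\|\nabla H_k(\theta)\|+[H_k]\le C\eta_k.\tag{10}$$
Likewise, $[f]\le L$.

*Step 3: the bias.* For $0<b\le1$, define
$$\mathcal D_bH=\frac qb\,\mathrm E\{R(r)H(\theta+br\zeta)\zeta\},$$
where $(r,\zeta)$ has the law of $(r_n,\zeta_n)$. As in [7, 8, 20], the divergence theorem gives $\mathcal D_bH=\mathrm E\{rR(r)\nabla H(\theta+br\tilde\zeta)\}$, with $\tilde\zeta$ uniform in the unit ball and independent of $r$. Expand $\nabla H$ at $\theta$ to order $\ell-1$. The conditions on $R$ remove the nonconstant terms of the Taylor polynomial, so
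$$\|\mathcal D_bH-\nabla H(\theta)\|\le C[H]\,b^{s-1}.\tag{11}$$

Let $\bar g_n=\mathrm E\{g_n\mid\mathcal G_n\}$. By (A.3),
$$\bar g_n=\sum_{k=0}^{k_*}\mathcal D_{b_k}\int(\psi_{n,k}-\psi_{n,k-1})\big(F(\cdot,w)+v_n\big)\,\mathrm P_w(dw).$$
For $0\le k\le k_*$ we have $\sum'\int\psi_{n,k}(F(\cdot,w)+v_n)\,\mathrm P_w(dw)=H_k+Af$. Summing over the stage gives
$$\sum\nolimits'\bar g_n=A\,\mathcal D_\beta f+\sum_{k=0}^{k_*}\mathcal D_{b_k}(H_k-H_{k-1}).$$
If each $\mathcal D_b$ is replaced by the gradient at $\theta$, the right side telescopes to $A\nabla f(\theta)+\nabla H_{k_*}(\theta)$. By (10), (11), and the inequality $\eta_{k-1}\le2^m\eta_k$,
$$\Big\|\sum\nolimits'\bar g_n-A\nabla f(\theta)\Big\|\le C\Big(A\beta^{s-1}+\sum_{k=0}^{k_*}b_k^{s-1}\eta_k+\eta_{k_*}\Big).$$

Since $m>2s-2$ and $4^{k_*}\beta>1/4$,
$$\sum_kb_k^{s-1}2^{-km}\le C\beta^{s-1},\qquad2^{-k_*m}\le2^m\beta^{m/2}\le C\beta^{s-1}.$$
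Moreover, $b_k\le1$ and $\sum_{k\le k_*}2^k\le2\beta^{-1/2}$. The bias is therefore at most
$$C\big(A\beta^{s-1}+(1+\xi)\sqrt W\beta^{-1/2}\big).$$

*Step 4: the fluctuation.* By (6), $\|\sum'(g_n-\bar g_n)\|\le C\xi q\sqrt W/\beta$. Add this to the bias and divide by $A\ge q\sqrt W\beta^{-s}$. ∎

**Proof of Theorem 1.** The function $\operatorname{sgn}(t)|t|^{\rho-1}$ is $(\rho-1)$-Hölder with constant at most two. Hence
$$|a+b|^\rho\le|a|^\rho+\rho\operatorname{sgn}(a)|a|^{\rho-1}b+2|b|^\rho .$$
Apply this to each coordinate. By (A.1) and (1), for $x\in\Theta$,
$$V(x-\alpha\nabla f(x))\le(1-\alpha\mu+2\alpha^\rho M^\rho)V(x)\le e^{-\alpha\mu/2}V(x)\le\lambda^\rho V(x).$$
Now use the projection property, Lemma 4, and the inequality $\|\cdot\|_\rho\le q^{1/\rho-1/2}\|\cdot\|$. For every completed stage,
$$\|\hat\theta_j-\theta_*\|_\rho\le\lambda\|\hat\theta_{j-1}-\theta_*\|_\rho+Cq^{\frac1\rho-\frac12}(1+\xi)\lambda^{j(s-1)/s}.$$

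Let $J\ge0$ be the number of completed stages. The trivial bound
$$\|x-\theta_*\|_\rho\le d\,q^{\frac1\rho-\frac12},\qquad x\in\Theta,\tag{12}$$
applies to $\hat\theta_0$. Iterating the recursion and using $\sum_{i\ge0}\lambda^{i/s}<\infty$, we get
$$\|\hat\theta-\theta_*\|_\rho\le Cq^{\frac1\rho-\frac12}(1+\xi)\lambda^{J(s-1)/s}.\tag{13}$$

Since $a_n\le\min\{1,W\}\le\sqrt W$, the mass of stage $j$, completed or not, is at most $2q\sqrt W\lambda^{-j}$. At most $J+1$ stages are started, so $\sum_{n\le N}a_n\le Cq\sqrt W\lambda^{-J}$. Lemma 3 now gives
$$N_*\le C\max\big\{q\sqrt W\lambda^{-J},\ \xi\sqrt W\big\}.$$

If the first term is the larger, then $\lambda^J\le Cq\sqrt W/N_*$, and we use (13). Otherwise
$$1\le C(\xi\sqrt W/N_*)^{(s-1)/s}\le C(1+\xi)(q\sqrt W/N_*)^{(s-1)/s},$$
and we use (12). In both cases,
$$\|\hat\theta-\theta_*\|_\rho\le C(1+\xi)\,q^{\frac1\rho-\frac12}(q^2W/N_*^2)^{\frac{s-1}{2s}}.$$
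Combining this with (12) proves the stated bound. The numbers $L$ and $d$ entered the constants only through finitely many sums, products, and fixed powers, so the dependence on them is at most polynomial. ∎

**Proof of Theorem 2.** Consider one segment, with total weight $W$ and output $\hat\theta$. Define $Z\ge0$ by $Z^\gamma=W^{-1}\sum\omega_n|v_n/\tau_n|^\gamma$, the sum being taken over the segment. Then $\mathrm EZ^\gamma\le\sigma^\gamma$.

The instants with $|v_n/\tau_n|\le2^{1/\gamma}Z$ carry at least half of the weight. This range is covered by at most $1+2^{1+1/\gamma}Z$ unit intervals. Hence $W/N_*\le C_\gamma(1+Z)$.

Apply Theorem 1, and then Hölder's inequality with exponents $s$ and $s/(s-1)$ to the product $(1+\xi)^\gamma(1+Z)^{\gamma(s-1)/s}$. This gives
$$\mathrm E\|\hat\theta-\theta_*\|_\rho^\gamma\le C_\gamma\Big(q^{\frac1\rho-\frac12}(q^2\sigma^2/W)^{\frac{s-1}{2s}}\Big)^\gamma.$$

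Since $\omega_n\le1$, the $i$th segment has weight at least $2^{i-2}$. If it is the last segment completed by instant $n$, then $W_n<2^{i+1}$. Bound the supremum by the sum over this segment and all later ones. The resulting series is geometric, and together with (12) it gives the assertion. If no segment is complete, then $W_n<2$ and (12) suffices.

Finally, the supremum is nonincreasing in $n$ and tends to zero in probability. It therefore tends to zero almost surely. ∎

**Proof of Theorem 3.** Suppose first that $y_n=f(x_n)+z_n$, with independent $z_n\sim\mathcal N(0,\varsigma_n^2)$ and $\sum_{n\le N}\varsigma_n^{-2}\le W'$.

*The family of functions.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/4]$ and to zero on $[1,\infty)$. For a small $c\in(0,1/2)$, put
$$h=\min\{1,q^2/W'\}^{1/(2s)},\qquad\delta=ch^{s-1}/\sqrt q .$$
For $e\in\{\pm1\}^q$, let
$$f_e(x)=\frac{\|x\|^2}2-\delta\sum_{i=1}^qe_ix_i\chi_i(x),$$
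where $x_i$ now denotes the $i$th coordinate. If $s=2$, take $\chi_i(x)=\chi(qx_i^2/h^2)$. If $s>2$ and $\rho=2$, take $\chi_i(x)=\chi(\|x\|^2/h^2)$, as in [9]. In both cases $\sum_ix_i^2\chi_i(x)^2\le h^2$.

In the first case, the subtracted term equals $ch^2q^{-1}\sum_ie_i\phi_1(\sqrt q\,x_i/h)$ with $\phi_1(t)=t\chi(t^2)$. Its Hessian is diagonal.

In the second case, it equals $ch^s\phi(x/h)$ with $\phi(x)=\langle e/\sqrt q,x\rangle\chi(\|x\|^2)$. The derivatives of $\phi$ have operator norms bounded independently of $q$. Indeed, on the unit ball the first two derivatives of $\|x\|^2$ have norm at most two, and the others vanish.

In either case, for sufficiently small $c=c(s)$, the subtracted term has $\|\cdot\|_{(s)}$-norm at most one, and its Hessian has $l_\rho\to l_\rho$ norm at most $1/2$.

All $\chi_i$ equal one near the point $\theta_e=\delta e\in\Theta$. Thus $\nabla f_e(\theta_e)=0$ and
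$$\|\nabla f_e(x)-(x-\theta_e)\|_\rho\le\tfrac12\|x-\theta_e\|_\rho .$$
By Hölder's inequality, (A.1) holds with $\theta_*=\theta_e$, $\mu=1/2$, and $M=2$. Also $\|f_e\|_{(s)}\le3$ on $U$. So both $F=f_e$ and $F=f_e+w$ with $w\sim\mathcal N(0,1)$ belong to $\mathcal K$.

*Testing the signs.* Let $\mathrm P_e$ be the law of the whole experiment under $f_e$, and let $e^i$ be $e$ with the $i$th sign reversed. The chain rule for the Kullback–Leibler divergence gives
$$\sum_i\mathrm{KL}(\mathrm P_e,\mathrm P_{e^i})\le2\delta^2h^2W'\le2c^2q .$$
By the Pinsker and Jensen inequalities, the total variation distance between $\mathrm P_e$ and $\mathrm P_{e^i}$, averaged over $e$ and $i$, is at most $c$.

Let $Y$ be the number of coordinates in which the sign of $\hat\theta$ differs from $e$, with zero counted as positive. Then
$$2^{-q}\sum_e\mathrm E_eY\ge\frac{q(1-c)}2\ge\frac q4,\qquad V(\hat\theta)\ge\delta^\rho Y,\qquad q\delta^\rho=c^\rho\varepsilon(W')^\rho.\tag{14}$$

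*Assertion* (2). Take $F=f_e$ and $W'=W_N/\sigma^2$ in (14). If $\sum\tau_n^{-2}<\infty$, take $W'=\sigma^{-2}\sum_{n\ge1}\tau_n^{-2}$ instead. The finite family $\{f_e\}$ is then the same for all $N$. Consistency for each of its members would give $\mathrm E_eY\to0$, contrary to (14).

*Assertion* (1). Put $p=N_0/N$ and take $F=f_e+w$. If $p>1/32$, let $v_n\equiv0$. Otherwise, let the $v_n$ be independent $\mathcal N(0,(64p)^{-2})$. In both cases the total noise $z_n=w_n+v_n$ is Gaussian, and (14) applies with $W'=64^2N_0^2/N$.

In the second case $\mathrm P\{|v_n|\le1/2\}\ge16p$, because $\mathrm P\{|\mathcal N(0,1)|\le t\}\ge t/2$ for $0\le t\le1$. The number of noise values in $[-\frac12,\frac12]$ is thus binomial with mean at least $16N_0$. By Chebyshev's inequality, it is less than $N_0$ with probability at most $16/225<1/8$. In the first case this probability is zero.

Since $Y\le q$, discarding this event leaves an average of at least $q/8$ in (14). Hence there exist $e$ and a fixed realization of the noise, with at least $N_0$ terms in $[-\frac12,\frac12]$, for which $\mathrm EY\ge q/8$. As $\varepsilon(W')\ge\varepsilon(N_0^2/N)/64$, the assertion follows. ∎
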